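# Global convergence of the EM algorithm for the link and the baseline hazard in the monotone single-index cure model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of the monotone single-index mixture cure model depends on two unknown functions, a monotone link and a baseline cumulative hazard, and it is not concave in them. The existing theory concerns global maximizers, whereas the estimates are produced by EM iterations. We ask whether the starting values of the two functions matter. In a given sample they can, but asymptotically they do not. For fixed regression coefficients and from every start, the iterates approach the true functions geometrically fast, up to a term of order $n^{-1/3}$ and the error in the coefficients. If the coefficients lie in a fixed neighborhood of the true ones, then with probability tending to one every run of the unsmoothed algorithm converges to the exact global maximizer. Censoring may be heavy and covariate dependent, and no smoothness is required. We also show that, for every data set, the log-likelihood is supermodular. For a fixed number of covariates, it can therefore be maximized over all parameters to any given accuracy in polynomial time. Finally, an example shows that the starting value of the regression coefficients can matter, even asymptotically.

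**Keywords:** mixture cure model, single-index model, isotonic estimation, EM algorithm, supermodularity.

## 1. Introduction

Mixture cure models describe event times in populations where only some of the subjects are susceptible. They combine a regression model for the probability of being susceptible (the incidence) with one for the event time of the susceptibles (the latency). The standard specification is logistic/Cox [18, 21]. Amico, Van Keilegom and Legrand [1] replaced the logistic function by an unknown link. Musta and Yuen [17] required this link to be monotone and estimated it by isotonic regression.

All these models are fitted by versions of the EM algorithm, which in general can only be expected to reach a stationary point [25]. The consistency theorems in [14, 17], on the other hand, concern global maximizers. Trying several starting values can explore a few regression coefficients, but not a space of pairs of functions.

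There is also a specific reason for concern. A subject who is censored early may be cured, or may be uncured with a late event. Raising the link puts more such subjects in the risk sets. This lowers the estimated hazard, which in turn raises the link. A link that is only required to be monotone offers little resistance to this feedback, and Example 3.2 shows that it can produce several self-confirming solutions. Can a wrong pair of link and hazard confirm itself in large samples?

We show that it cannot. The main tool is an inequality, Proposition 4.1, which excludes spurious fixed points of the population algorithm at the true regression coefficients. It uses the convexity of the set of monotone links, a property that the logistic family lacks. The feedback itself is also useful, because it makes the algorithm order preserving. Together these facts give geometric convergence from every start (Theorem 4.3). A finer argument gives convergence to the exact maximizer (Theorem 4.4). Hence one run for each value of the regression coefficients finds the joint maximum likelihood estimator (Corollary 4.5). The order structure also yields a polynomial-time method for arbitrary data (Theorem 3.3). To our knowledge, no guarantee of either kind was available for this model.

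Section 2 gives the model and the assumptions. Section 3 describes the algorithms and their properties for arbitrary data, and Section 4 contains the asymptotic results. Section 5 shows that the search over the regression coefficients cannot be left to the EM algorithm. The proofs are in the Appendix.

## 2. Model description

Let $T\in(0,\infty]$ be the event time, with $T=\infty$ meaning cure, and let $C$ be the censoring time. We observe $Y=\min(T,C)$, $\Delta=1\{T\le C\}$ and covariates $X\in\mathbb R^d$, $Z\in\mathbb R^q$, which may overlap. The model is
$$
\mathbb P(T>t\mid X,Z)=1-p_0+p_0\,e^{-r_0\Lambda_0(t)}1\{t<\tau_0\},\qquad p_0=\varphi_0(\gamma_0^TX),\quad r_0=e^{\beta_0^TZ},
$$
where $\tau_0<\infty$ is the cure threshold. For a fixed truncation level $\epsilon\in(0,1/2)$, let $\mathcal M_\epsilon$ be the set of non-decreasing functions $\mathbb R\to[\epsilon,1-\epsilon]$. The asymptotic results use the following assumptions.

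- **(A1)** $T$ and $C$ are independent given $(X,Z)$, and $X,Z$ are bounded. The vector $\gamma_0$ lies in a compact subset $\Gamma$ of the unit sphere $\mathcal S_{d-1}$, and $\beta_0$ lies in a compact box $\mathcal B$.
- **(A2)** $\varphi_0\in\mathcal M_\epsilon$.
- **(A3)** $\Lambda_0$ is continuous and non-decreasing on $[0,\tau_0]$, with $\Lambda_0(0)=0<\Lambda_0(\tau_0)<\infty$. For some $\pi>0$, $\mathbb P(C\ge\tau_0\mid X,Z)\ge\pi$ almost surely.
- **(A4)** The variables $\gamma^TX$, $\gamma\in\Gamma$, have Lebesgue densities with a common upper bound.

These are essentially the boundedness and follow-up conditions of [17], with the follow-up condition stated uniformly in the covariates. As in that paper, the event time of the uncured has an atom at $\tau_0$. We need neither differentiability of the link nor the continuity assumptions (A8) and (A9) of [17]. The constant $\pi$ may be arbitrarily small.

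Cumulative hazards are extended as constants beyond $\tau_0$. We write $r=e^{\beta^TZ}$ and fix $\bar r$ such that $1/\bar r\le r\le\bar r$ for all $\beta\in\mathcal B$. The symbols $\mathbb P_n$ and $\mathbb P_0$ denote the empirical and the true law of an observation. The norm of $L_2(\mathbb P_0)$ is $\|\cdot\|$, with estimated quantities held fixed. Finally, $\operatorname{expit}$ is the inverse of $\operatorname{logit}$.

## 3. Estimation method

In this section the data $(y_i,\delta_i,x_i,z_i)$, $i=1,\dots,n$, are arbitrary and $\tau_0$ is the largest event time. Under (A1)–(A3) this coincides with the cure threshold with probability tending to one.

Let $\Lambda$ be a step function with positive jumps $\Lambda\{t\}$ at the event times before $\tau_0$, and let $\varphi\in\mathcal M_\epsilon$. Put $p_i=\varphi(\gamma^Tx_i)$, $r_i=e^{\beta^Tz_i}$ and $F_i=1-e^{-r_i\Lambda(y_i)}1\{y_i<\tau_0\}$. The log-likelihood is
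$$
\log L_n=\sum_{i=1}^n\Big[\delta_i\big\{\log p_i-r_i\Lambda(y_i)+1\{y_i<\tau_0\}\log(r_i\Lambda\{y_i\})\big\}+(1-\delta_i)\log(1-p_iF_i)\Big].\tag{1}
$$
An event at $\tau_0$ contributes the mass of the atom, as in [16]. Giving such events a hazard factor, as in [17], adds a term that involves neither $\varphi$ nor the values of $\Lambda$ before $\tau_0$.

Fix $(\gamma,\beta)$ and write $\psi=(\varphi,\Lambda)$. The E-step computes the weights
$$
w_\psi=\Delta+(1-\Delta)1\{Y<\tau_0\}\operatorname{expit}\big\{\operatorname{logit}\varphi(\gamma^TX)-r\Lambda(Y)\big\}.\tag{2}
$$
Given weights $w$, the M-step maximizes
$$
Q=\sum_i\big\{w_i\log p_i+(1-w_i)\log(1-p_i)\big\}+\sum_i\big\{\delta_i1\{y_i<\tau_0\}\log(r_i\Lambda\{y_i\})-w_ir_i\Lambda(y_i)\big\}.\tag{3}
$$
The maximizing link $\operatorname{Iso}(w)$ is the isotonic regression of $w$ on the index, truncated to $[\epsilon,1-\epsilon]$ [17, Proposition 3.1]. Fitted links are taken to be left-continuous step functions, constant outside the range of the data. The maximizing hazard is the Breslow estimator
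$$
\operatorname{Br}(w)(t)=\int_{[0,t]}\frac{dN_n}{R_{n,w}},\qquad N_n(t)=\mathbb P_n[\Delta1\{Y\le t,\,Y<\tau_0\}],\quad R_{n,w}(t)=\mathbb P_n[rw1\{Y\ge t\}].
$$

Every starting value produces weights between
$$
\underline w=\Delta\qquad\text{and}\qquad\overline w=\max(\Delta,1\{Y<\tau_0\}).
$$
The first choice declares all censored subjects cured, and the second only those in the plateau. A *run* starts from any $w^{(0)}$ between these two and follows one of two algorithms, for $k\ge1$.

- **Plain EM.** Put $\varphi^{(k)}=\operatorname{Iso}(w^{(k-1)})$, $\Lambda^{(k)}=\operatorname{Br}(w^{(k-1)})$ and $w^{(k)}=w_{\psi^{(k)}}$.
- **Nested EM with bandwidth $h\ge0$.** Put $\Lambda^{(k)}=\operatorname{Br}(w^{(k-1)})$, and let $\varphi^{(k)}$ be the largest maximizer of (1) over the link, given $\Lambda^{(k)}$. Compute $w^{(k)}$ from (2) after convolving $\varphi^{(k)}$ with a probability kernel supported on $[-h,h]$.

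The second is Algorithm 2 of [17] with $(\gamma,\beta)$ held fixed. For the first we set $h=0$. A *fixed point* always means a fixed point of plain EM.

Subjects censored before the first event have $F_i=0$ and do not contribute to (1). We call all other subjects *informative*. Given $\Lambda$, the log-likelihood is strictly concave in their $p_i$, so the maximizing link is unique at these subjects.

### 3.1. Comparison with similar problems in the literature

Global results for EM are classical when the model is a convex set of distributions [5]. Self-consistent estimators of a single distribution function have also been studied in detail; see, for example, [9]. The Cox latency takes us outside this setting.

For nonconvex models, the general guarantees of [4] require a good start. Global convergence is known for particular parametric mixtures, such as two Gaussians [6, 26] or two linear regressions [13]; see also [27] for univariate Gaussian mixtures. It can fail with three Gaussian components [12]. In our problem both unknowns are infinite dimensional, and the law of $(X,Z,C)$ is unspecified.

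For a logistic/Cox cure model with left truncation and partly observed cure status, Hou, Chambers and Xu [10] identify the EM limit with a maximizer by a concavity argument. Example 3.2 shows that no such argument is available for (1).

Several of our tools come from elsewhere. Iterating an order-preserving map from the extreme points is standard in the theory of supermodular games [22]. Discretizing a continuous problem into a submodular one is the method of [11] and, under isotonic constraints, of [2]. The passage from an error bound to a geometric rate follows the idea of [15].

### 3.2. Computation of the estimators

Write $(\varphi,\Lambda)\preceq(\tilde\varphi,\tilde\Lambda)$ if $\varphi\le\tilde\varphi$ and $\Lambda\ge\tilde\Lambda$. Let $\psi_-^{(k)}$ and $\psi_+^{(k)}$ be the runs started from $\underline w$ and $\overline w$.

**Proposition 3.1.** *Fix the data and $(\gamma,\beta)$. For either algorithm, every run and all $k\ge1$,*
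$$
\psi_-^{(k)}\preceq\psi_-^{(k+1)}\preceq\psi^{(k+1)}\preceq\psi_+^{(k+1)}\preceq\psi_+^{(k)}.
$$
*If $h=0$, the two extreme runs converge to fixed points. For plain EM these are the smallest and the largest fixed point. The maximum of $L_n$ over $\psi$ is attained, and every maximizer is a fixed point.*

Two runs therefore enclose all other runs and all maximizers. If their limits agree, the global maximum has been certified. The limits need not agree.

**Example 3.2.** Take $\epsilon\le1/10$ and ten subjects, listed by increasing index. The first two have events at times 1 and 3, with $r_i=1$. The next seven are censored at time 2, with $r_i=40$. The last is censored at time 4. If the seven have a common weight $w$, the isotonic fit is the constant $(2+7w)/10$. Their next weight $w'$ satisfies
$$
\operatorname{logit}w'=\log\frac{2+7w}{8-7w}-\frac{20}{1+140w}.
$$
At $w=1/100$ the right side is below $-8$, so $w'<w$. At $w=1/4$ it equals $\log(3/5)-5/9>\log(1/3)$, so $w'>w$. Thus the lower run stays below $1/100$ and the upper run stays above $1/4$.

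By order preservation, the largest of the seven weights cannot equal $1/100$ at a fixed point. The set of stationary points is therefore disconnected, and no smooth reparametrization makes (1) concave.

The global maximum can nevertheless be computed. We count arithmetic operations, comparisons and evaluations of $\exp$ and $\log$.

**Theorem 3.3.** *For every data set and every $(\gamma,\beta)$, the function (1) is supermodular in the values of $\varphi$ and $-\Lambda$. For $\zeta\in(0,1)$, a pair $\psi$ whose log-likelihood is within $\zeta$ of the maximum can be computed in a number of operations polynomial in $n$, $1/\zeta$, $1/\epsilon$ and $\bar r$. If $d$, $q$, $\mathcal B$ and a bound on the $z_i$ are fixed, the same holds for the joint maximum over $\psi$ and $(\gamma,\beta)\in\mathcal S_{d-1}\times\mathcal B$.*

The degree of this polynomial is large. The next section shows that, when the model holds, the EM algorithm is enough for the maximization over $\psi$.

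## 4. Asymptotic properties

We assume (A1)–(A4) throughout this section and first explain the idea. Wrong weights add some spurious uncured mass to the population, or remove some. For each value of $(X,Z,C)$ separately, there are an incidence and a hazard that absorb this mass exactly. The M-step cannot use them, because it must pool over subjects. Pooling cannot increase the Jeffreys (symmetrized Kullback–Leibler) divergence from the truth. It strictly decreases it, because subjects with $C\ge\tau_0$ carry no spurious mass. So the output of the M-step is too close to the truth to reproduce the wrong weights.

To make this precise, let $w_0$ be the weight (2) at the true parameters. Define
$$
N(t)=\mathbb P_0[\Delta1\{Y\le t,\,Y<\tau_0\}],\qquad R_w(t)=\mathbb P_0[r_0w1\{Y\ge t\}],\qquad\Lambda_w(t)=\int_0^t\frac{dN}{R_w}.
$$

**Proposition 4.1.** *Let $w=\Delta+(1-\Delta)1\{Y<\tau_0\}\operatorname{expit}\xi$, where $\xi$ is any bounded function of $(X,Z,Y)$. Let $p$ be any function of $X$ with values in $[\epsilon,1-\epsilon]$. Then*
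$$
\pi\big(\epsilon\|w-w_0\|^2+\|p-p_0\|^2\big)\le\mathbb P_0\big[(w-w_0)\{\xi-\operatorname{logit}p+r_0\Lambda_w(Y)\}\big]+\mathbb P_0\Big[\frac{(w-p)(p_0-p)}{p(1-p)}\Big].\tag{4}
$$

Consider a fixed point of the population algorithm at $(\gamma_0,\beta_0)$. The first term on the right of (4) vanishes by (2). The second is the derivative of the M-step criterion at its maximizer $p$ in the direction of $p_0$, so it is not positive. Hence $p=p_0$ and $w=w_0$: *the truth is the only population fixed point*. The same argument applies to every convex class of incidence functions with values in $[\epsilon,1-\epsilon]$ that contains $p_0$.

For the sample versions, we measure the error in the regression coefficients by
$$
D(\gamma,\beta)=\inf_{\varphi\in\mathcal M_\epsilon}\|\varphi(\gamma^TX)-p_0\|+|\beta-\beta_0|.
$$
The first term is $O(|\gamma-\gamma_0|)$ for a Lipschitz link, and $O(|\gamma-\gamma_0|^{1/2})$ in general, by (6) below. For $\psi=(\varphi,\Lambda)$ put
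$$
\operatorname{err}(\psi)=\|\varphi(\gamma^TX)-p_0\|+\|\Lambda-\Lambda_0\|_\infty,\qquad\|\psi\|^2=\|\varphi(\gamma^TX)\|^2+\|\Lambda(Y)\|^2.
$$
Let $\kappa=\pi\epsilon e^{-\bar r\Lambda_0(\tau_0)}$ and $M=2\bar r/\kappa$. With probability tending to one, all Breslow estimators are bounded by $M$; see the Appendix. The next result says that a small step implies a small error, wherever the step is taken.

**Proposition 4.2.** *There are a constant $K$ and random variables $\eta_n=O_P(n^{-1/3})$ such that the following holds with probability tending to one. For all $(\gamma,\beta)\in\Gamma\times\mathcal B$ and all $\psi$ with $\Lambda\le M$, the plain EM update $\psi'$ of $\psi$ satisfies*
$$
\operatorname{err}(\psi')\le K\big\{\|\psi'-\psi\|+D(\gamma,\beta)+\eta_n\big\}.
$$

**Theorem 4.3.** *There are constants $K<\infty$ and $\rho<1$, and random variables $\eta_n=O_P(n^{-1/3})$, such that with probability tending to one*
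$$
\operatorname{err}(\psi^{(k)})\le K\big\{\rho^k+D(\gamma,\beta)+h+\eta_n\big\}\tag{5}
$$
*simultaneously for both algorithms, all starting weights, all $(\gamma,\beta)\in\Gamma\times\mathcal B$, all $h\ge0$ and all $k\ge1$.*

The constants depend only on $\epsilon$, $\pi$, $\Lambda_0(\tau_0)$ and the bounds in (A1) and (A4). We have not optimized them. After $O(\log n)$ iterations, the contribution of the start is below the usual rate $n^{-1/3}$ of isotonic regression.

Since (5) is uniform, $(\gamma,\beta)$ and $h$ may depend on the data. In particular, the bound applies where the complete algorithm of [17], which also updates the coefficients, comes to rest. There the link and the hazard can be far from the truth only if the coefficients are.

Theorem 4.3 still allows several fixed points close to the truth. The number of parameters grows with $n$ and some isotonic blocks are short, so excluding this takes a separate argument.

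**Theorem 4.4.** *There is $D_0>0$ such that the following holds with probability tending to one, simultaneously for all $(\gamma,\beta)\in\Gamma\times\mathcal B$ with $D(\gamma,\beta)\le D_0$. All fixed points have the same $\Lambda$ and the same link values at the informative subjects, and they maximize $L_n$ over $\psi$. Every run of either algorithm with $h=0$ converges to these values.*

**Corollary 4.5.** *Suppose also that $Z$ has a nonsingular covariance matrix. Let $\Theta_n\subset\Gamma\times\mathcal B$ be compact sets, for instance finite grids or the whole space, whose distance to $(\gamma_0,\beta_0)$ tends to zero. At each point of $\Theta_n$ make one run of plain EM from an arbitrary start, and select a point with the largest limiting likelihood. With probability tending to one, this gives a global maximizer of $L_n$ over $(\gamma,\beta)\in\Theta_n$ and all $\psi$. The resulting estimators satisfy $|\hat\beta-\beta_0|+\operatorname{err}(\hat\psi)=o_P(1)$.*

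Theorems 3.3 and 4.4 and Corollary 4.5 concern the likelihood (1). We make no claim about the exact maximization of the smoothed plug-in criterion of [17]. For the smoothed iteration, our results are Proposition 3.1 and Theorem 4.3.

## 5. A spurious maximum in the regression coefficients

One might hope that the conclusions persist when the M-step also maximizes (3) over $\beta$. They do not, even if the index is known. Let $d=1$, $\Gamma=\{1\}$, $\epsilon\le1/6$ and $\mathcal B=[-2,2]^2$. Take $X$ uniform on $[1,2]$ and
$$
Z=(\log X,\log(1+X)),\quad\beta_0=(1,0),\quad\varphi_0(x)=x/3\text{ on }[1,2],\quad\Lambda_0(t)=t,\quad\tau_0=1/2.
$$
For $a\in(0,1/2)$, let $C$ be independent of $(T,X)$, equal to $a$ with probability $1-a^5$ and to $1$ otherwise. All assumptions of Corollary 4.5 hold. Let $\mathcal U$ be the open disc of radius $1/2$ around $\beta^*=(0,1)$. Its closure does not contain $\beta_0$.

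**Proposition 5.1.** *For every sufficiently small fixed $a$, the following holds with probability tending to one. The likelihood has a local maximizer in $(\beta,\varphi,\Lambda)$ with $\beta\in\mathcal U$. Moreover, there is a nonempty relatively open set of starting values from which plain EM, with $\beta$ updated in the M-step, keeps $\beta$ in $\mathcal U$ forever.*

In this example few subjects have long follow-up. At early times, the likelihood hardly distinguishes the relative risks $X$ and $1+X$, because the link and the baseline hazard absorb the difference. In practice, multiple starts should therefore be spent on the regression coefficients. For the two functions, the two runs of Proposition 3.1 provide a check.

## Appendix A. Technical lemmas and proofs

We use the EM inequality [7]: if $w$ is computed at a parameter value, then moving to any other value increases $\log L_n$ by at least the increase of $Q$. The letters $K$ and $c$ denote positive constants that may change from line to line.

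**Proof of Proposition 3.1.** The map $\psi\mapsto w_\psi$ is continuous and order preserving. By the max–min formula for isotonic regression [19], $\operatorname{Iso}$ is continuous and non-decreasing in $w$. The map $\operatorname{Br}$ is continuous and non-increasing in $w$. Smoothing also preserves order.

Fix $\Lambda$. Both (1) and (3) are concave in $(p_i)$, and their gradients agree at the link used to compute $w$. Hence a link maximizes (1) if and only if it is fixed by the map $\varphi\mapsto\operatorname{Iso}(w_{(\varphi,\Lambda)})$. The iterates of this map from the constant $1-\epsilon$ decrease to the largest such link. Each iterate is non-increasing in $\Lambda$, and so is the limit.

Thus, in both algorithms, the maps $w^{(k-1)}\mapsto\psi^{(k)}\mapsto w^{(k)}$ preserve order. Since $\underline w\le w^{(1)}\le\overline w$ for every start, the stated inequalities follow by induction. The extreme runs are monotone and bounded, so they converge. For $h=0$, continuity shows that their limits are fixed points. Starting plain EM at an arbitrary fixed point shows that this point lies between the two limits.

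Finally, a plain EM step does not decrease $L_n$, and it lands in the continuous image of the compact set of weights. So the maximum is attained. Since $Q$ is strictly concave in the link values and the jumps, the step strictly increases $L_n$ except at a fixed point. ∎

**Proof of Theorem 3.3.** Let $t_1<t_2<\cdots$ be the event times before $\tau_0$, with multiplicities $d_j$. Put $v_j=-\Lambda(t_j)$ and $v_0=0$. As a function of $(p,v)$, (1) is a sum of functions of one coordinate and of terms
$$
d_j\log(v_{j-1}-v_j),\qquad\log(1-p_i+p_ie^{r_iv_j}).
$$
Their mixed second derivatives are $d_j/(v_{j-1}-v_j)^2$ and $r_ie^{r_iv_j}/(1-p_i+p_ie^{r_iv_j})^2$. Both are positive, and the domain is closed under coordinatewise minima and maxima. This proves supermodularity.

At a maximizer, each jump equals $d_j/\sum_{y_i\ge t_j}w_ir_i\le\bar r$. Round each jump up to a multiple of $u$, and each $p_i$ down to the grid $\epsilon+u\mathbb N_0$. The constraints are preserved, and the logarithms of the jumps do not decrease. The remaining terms of (1) are $\bar r$-Lipschitz in $\Lambda(y_i)$ and $1/\epsilon$-Lipschitz in $p_i$. So the loss is at most $(n^2\bar r+n/\epsilon)u$. Choose $u$ to make this equal to $\zeta$.

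Restrict $v_j$ to the grid points in $[-n(\bar r+1),0]$. Encode every coordinate by the set of grid levels that it reaches or exceeds. The constraints on the $p_i$ and the constraints $v_{j-1}-v_j\ge u$ become explicit implications between the elements of a ground set of polynomial size, some of which are forced in or out. The feasible sets are closed under union and intersection, and $-\log L_n$ is submodular on them. A submodular function on such a family can be minimized with polynomially many operations and function evaluations [20].

For the joint problem, the maximum over $\psi$ depends on $\gamma$ only through the signs of the $\gamma^T(x_i-x_j)$. There are $O(n^{2d})$ sign patterns, and they can be listed in polynomial time for fixed $d$ [8]. For $\Lambda\le n\bar r$, (1) is $Kn^2$-Lipschitz in $\beta$. It therefore suffices to apply the first part, with accuracy $\zeta/2$, to each pattern and each point of a $\zeta/(2Kn^2)$-net of $\mathcal B$. ∎

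**Proof of Proposition 4.1.** Put $s(t)=p_0e^{-r_0\Lambda_0(t)}$ and $S(t)=1-p_0+s(t)$. Define
$$
\nu=\mathbb E[w-w_0\mid X,Z,C],\qquad\mu=p_0+\nu.
$$
The weights $w$ and $w_0$ differ only if $\Delta=0$ and $Y=C<\tau_0$, and there $w_0=s(C)/S(C)$. In particular $\nu=0$ on $\{C\ge\tau_0\}$. For $t<\tau_0$, direct calculation gives $\mathbb E[w_01\{Y\ge t\}\mid X,Z,C]=s(t)1\{C\ge t\}$. Hence $\mathbb E[w\mid X,Z,C]=\mu$ and, with $R_0=R_{w_0}$,
$$
R_0(t)=\mathbb E[r_0s(t)1\{C\ge t\}],\qquad R_w(t)=\mathbb E[r_0\{s(t)+\nu\}1\{C\ge t\}],\qquad dN=R_0\,d\Lambda_0.
$$

On $\{C<\tau_0\}$, with $\xi$ evaluated at $(X,Z,C)$, we have
$$
S(C)\operatorname{expit}\xi=s(C)+\nu,\qquad S(C)(1-\operatorname{expit}\xi)=1-\mu.
$$
Thus $0<\mu<1$, and $s(t)+\nu>0$ for $t\le C$. Since $s(0)+\nu=\mu$ and $ds=-r_0s\,d\Lambda_0$,
$$
\xi=\log\frac{s(C)+\nu}{1-\mu}=\operatorname{logit}\mu-\int_0^C\frac{r_0s(t)}{s(t)+\nu}\,d\Lambda_0(t).
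$$
The first term on the right of (4) therefore equals
$$
\mathbb E[\nu(\operatorname{logit}\mu-\operatorname{logit}p)]+\int_0^{\tau_0}\mathbb E\Big[r_0\nu1\{C\ge t\}\Big(\frac{R_0(t)}{R_w(t)}-\frac{s(t)}{s(t)+\nu}\Big)\Big]d\Lambda_0(t).
$$
The difference in parentheses is $\nu/(s+\nu)-(R_w-R_0)/R_w$. So the integrand equals
$$
\mathbb E\Big[\frac{r_0\nu^21\{C\ge t\}}{s(t)+\nu}\Big]-\frac{(\mathbb E[r_0\nu1\{C\ge t\}])^2}{\mathbb E[r_0\{s(t)+\nu\}1\{C\ge t\}]},
$$
which is nonnegative by the Cauchy–Schwarz inequality.

Next let $j(u)=(u-p_0)(\operatorname{logit}u-\operatorname{logit}p)$. Then
$$
j(p)=0,\qquad j'(p)=\frac{p-p_0}{p(1-p)},\qquad j''(u)=\frac1u+\frac1{1-u}+\frac{p_0}{u^2}+\frac{1-p_0}{(1-u)^2}\ge4.
$$
Hence
$$
\nu(\operatorname{logit}\mu-\operatorname{logit}p)=j(\mu)\ge j'(p)(\mu-p)+2(\mu-p)^2.
$$
The expectation of $j'(p)(\mu-p)$ cancels the last term of (4). So the right side of (4) is at least $2\mathbb E(\mu-p)^2$.

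Because $\mu=p_0$ on $\{C\ge\tau_0\}$, we have $\mathbb E(\mu-p)^2\ge\pi\|p-p_0\|^2$. For the same reason, $(\mathbb E[\nu\mid X])^2\le(1-\pi)\mathbb E[\nu^2\mid X]$, and therefore
$$
\mathbb E(\mu-p)^2\ge\mathbb E\operatorname{Var}(\nu\mid X)\ge\pi\mathbb E\nu^2.
$$
Finally, $\|w-w_0\|^2=\mathbb E[\nu^2/S(C)]\le\mathbb E\nu^2/\epsilon$. Adding the two lower bounds proves (4). ∎

We now turn to the sample. By (A4), for $\varphi\in\mathcal M_\epsilon$, $\gamma\in\Gamma$ and $u\ge0$,
$$
\mathbb P_0[\varphi(\gamma^TX+u)-\varphi(\gamma^TX-u)]\le Ku.\tag{6}
$$
Call a class of functions *admissible* if its members have the form $H(\Delta,1\{Y<\tau_0\},f_1,\dots,f_m)$, where $H$ is a fixed Lipschitz function and each $f_j$ ranges over one of the following:

- the functions $\varphi(\gamma^TX)$, with $\varphi\in\mathcal M_\epsilon$ and $\gamma\in\Gamma$;
- the functions $\beta^TZ$, with $\beta\in\mathcal B$;
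- the monotone functions of $Y$ with a fixed bound.

**Lemma A.1.** *For a finite union $\mathcal F$ of admissible classes there are $\eta_n=O_P(n^{-1/3})$ such that*
$$
|(\mathbb P_n-\mathbb P_0)f|\le\eta_n(\|f\|+\eta_n)\qquad\text{for all }f\in\mathcal F.
$$

*Proof.* Bounded monotone functions have $L_2$ bracketing entropy $O(1/\zeta)$ at scale $\zeta$, uniformly over probability measures [24, Theorem 2.7.5]. For the single-index class we argue as in [3, 17]. If $\gamma$ is within $\zeta^2$ of a net point $\gamma_j\in\Gamma$, then $\varphi(\gamma^TX)$ lies between the two monotone functions $\varphi(\gamma_j^TX\pm K\zeta^2)$ of $\gamma_j^TX$. By (6), these are $O(\zeta)$ apart in $L_2$. Lipschitz composition preserves the order of the entropy. So $\mathcal F$ is uniformly bounded, with bracketing entropy $O(1/\zeta)$.

For such a class, Lemma 5.13 of [23] gives
$$
\sup_{f\in\mathcal F}\frac{|(\mathbb P_n-\mathbb P_0)f|}{n^{-1/2}\|f\|^{1/2}+n^{-2/3}}=O_P(1).
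$$
It remains to note that $n^{-1/2}\|f\|^{1/2}\le n^{-1/3}\|f\|+n^{-2/3}$. ∎

We apply the lemma once, to the finitely many classes that occur below. Since $\mathbb P_0(\Delta=1,Y=\tau_0)\ge\kappa$, the event
$$
\Omega_n=\big\{\eta_n\le1,\ \mathbb P_n(\Delta=1,Y=\tau_0)\ge\kappa/2\big\}
$$
has probability tending to one. We work on $\Omega_n$ from now on.

All $R_{n,w}$ and $R_w$ then belong to the set $\mathcal R$ of non-increasing functions from $[0,\tau_0]$ to $[1/M,\bar r]$. In particular $\operatorname{Br}(w)\le M$. Also $\|N_n-N\|_\infty\le K\eta_n$. Integration by parts gives, for functions $g$ with uniformly bounded values and total variation,
$$
\sup_t\Big|\int_{[0,t]}g\,d(N_n-N)\Big|\le K\eta_n.\tag{7}
$$

**Proof of Proposition 4.2.** Write $w=w_\psi$, $p=\varphi(\gamma^TX)$, $p'=\varphi'(\gamma^TX)$ and $D=D(\gamma,\beta)$, where primes denote updates. Put $e=\|w-w_0\|+\|p'-p_0\|$. Lemma A.1 gives $\|R_{n,w}-R_w\|_\infty\le K(D+\eta_n)$. With (7), and with $\|R_w-R_0\|_\infty\le Ke$, we obtain
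$$
\|\Lambda'-\Lambda_w\|_\infty\le K(D+\eta_n),\qquad\|\Lambda_w-\Lambda_0\|_\infty\le Ke.\tag{8}
$$

Apply (4) to $w$ and $p'$. The expression in braces is
$$
(\operatorname{logit}p-\operatorname{logit}p')-r(\Lambda-\Lambda')(Y)+(r_0\Lambda_w-r\Lambda')(Y).
$$
So the first term on the right of (4) is at most $Ke(\|\psi'-\psi\|+D+\eta_n)$.

For the second term, take $\bar p=\bar\varphi(\gamma^TX)$ attaining the infimum in the definition of $D$. It exists by Helly's selection theorem. Split $p_0-p'=(p_0-\bar p)+(\bar p-p')$. Since $\mathbb E[w_0\mid X]=p_0$, the first part contributes
$$
\mathbb P_0\Big[\frac{(w-w_0+p_0-p')(p_0-\bar p)}{p'(1-p')}\Big]\le KeD.
$$
The second part contributes $\mathbb P_0f$, where $f=(w-p')(\bar p-p')/\{p'(1-p')\}$. We have $\mathbb P_nf\le0$, because $\varphi'$ maximizes (3) over the convex set $\mathcal M_\epsilon$. Also $\|f\|\le K(e+D)$. Lemma A.1 gives $\mathbb P_0f\le K\eta_n(e+D+\eta_n)$.

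Altogether,
$$
e^2\le Ke(\|\psi'-\psi\|+D+\eta_n)+K\eta_n(D+\eta_n).
$$
Hence $e\le K(\|\psi'-\psi\|+D+\eta_n)$, and (8) completes the proof. ∎

**Proof of Theorem 4.3.** By Proposition 3.1, the error of any run is at most the sum of the errors of the two extreme runs. Consider one of these, with pointwise limit $\psi^{(\infty)}$. Put
$$
b=D(\gamma,\beta)+h+\eta_n,\qquad\ell_k=\|\psi^{(k+1)}-\psi^{(k)}\|,\qquad u_k=\|\psi^{(k)}-\psi^{(\infty)}\|.
$$
We claim that
$$
\operatorname{err}(\psi^{(k+1)})\le K(\ell_k+b).\tag{9}
$$
For plain EM this is Proposition 4.2. For nested EM, the plain update of $\psi^{(k)}$ has the form $(\varphi^{(k)},\Lambda')$. The weights that define $\Lambda'$ and $\Lambda^{(k+1)}$ differ only through the smoothing. By (6) and Lemma A.1,
$$
\|\Lambda'-\Lambda^{(k+1)}\|_\infty\le K\,\mathbb P_n\big[\varphi^{(k)}(\gamma^TX+h)-\varphi^{(k)}(\gamma^TX-h)\big]\le K(h+\eta_n).
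$$
Proposition 4.2 and the triangle inequality again give (9).

By dominated convergence, $u_k\to0$ and $\ell_k\to0$. So (9) implies $\|\psi^{(\infty)}-(\varphi_0,\Lambda_0)\|\le Kb$. Using (9) once more, we get $u_k\le K_1(\ell_k+b)$ for a constant $K_1\ge1$. Thus $\ell_k^2\ge u_k^2/(2K_1^2)-b^2$.

The run is monotone, so $\psi^{(k)}-\psi^{(k+1)}$ and $\psi^{(k+1)}-\psi^{(\infty)}$ have the same sign in each component. Their inner product is nonnegative, which gives $u_k^2\ge\ell_k^2+u_{k+1}^2$. Therefore
$$
u_{k+1}^2\le\rho^2u_k^2+b^2,\qquad\rho^2=1-\frac1{2K_1^2}.
$$
Since $u_1\le1+M$, it follows that $\ell_k\le u_k\le K(\rho^k+b)$. Substituting in (9) proves (5) for $k\ge2$. The case $k=1$ holds by boundedness. ∎

The proof of Theorem 4.4 uses the following bound on the missing information, in the sense of [7].

**Lemma A.2.** *Let $A\in\mathbb R$, let $g$ be bounded, and put $G_0(t)=\int_0^tg\,d\Lambda_0$. Then*
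$$
\mathbb E\big[w_0(1-w_0)\{A+r_0G_0(Y)\}^2\mid X\big]\le(1-\pi)\Big(p_0(1-p_0)A^2+\mathbb E\big[\Delta1\{Y<\tau_0\}g(Y)^2\mid X\big]\Big).
$$

*Proof.* Let $s$ and $S$ be as in the proof of Proposition 4.1, and put
$$
I(t)=p_0(1-p_0)A^2+\int_0^tr_0sg^2\,d\Lambda_0.
$$
The right side of the assertion is $(1-\pi)\mathbb E[I(C)\mid X]$. For $C<\tau_0$, the Cauchy–Schwarz inequality gives
$$
\{A+r_0G_0(C)\}^2\le I(C)\Big(\frac1{p_0(1-p_0)}+\int_0^C\frac{r_0}{s}\,d\Lambda_0\Big)=I(C)\,\frac{S(C)}{s(C)(1-p_0)}.
$$
Moreover, $\mathbb E[w_0(1-w_0)\mid X,Z,C]=1\{C<\tau_0\}s(C)(1-p_0)/S(C)$. So the left side of the assertion is at most $\mathbb E[I(C)1\{C<\tau_0\}\mid X]$. The function $I$ is non-decreasing and constant from $\tau_0$ on. Hence
$$
\mathbb E[I(C)1\{C\ge\tau_0\}\mid X,Z]\ge\pi I(\tau_0)\ge\pi\,\mathbb E[I(C)\mid X,Z],
$$
which proves the lemma. ∎

**Proof of Theorem 4.4.** Call a quantity *negligible* if its absolute value is at most $\omega(\alpha)+o_P(1)$ for each $\alpha>0$, where $\omega$ is nonrandom and $\omega(\alpha)\to0$ as $\alpha\to0$. The bound must be uniform over $D(\gamma,\beta)\le\alpha$ and over all fixed points. By Theorem 4.3 and Lemma A.1, the following are negligible at fixed points:
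$$
\mathbb P_n|p-p_0|,\qquad\mathbb P_n|w-w_0|,\qquad\|R_{n,w}-R_0\|_\infty,\qquad\|r-r_0\|_\infty.\tag{10}
$$

Number the subjects by increasing index, breaking ties by their original labels. As $\gamma$ varies, this produces $O(n^{2d})$ orderings, all determined by $X_1,\dots,X_n$. Almost surely, no $\gamma\in\Gamma$ has more than $d$ tied subjects. Indeed, among $d+1$ tied points, one would lie in the affine hull of the others. That hull lies in a hyperplane with normal in $\Gamma$, which is a null set by (A4).

*Step 1. If $J$ is the number of jumps of the link at a fixed point, then $J/n$ is negligible.*

Suppose that $p_i<p_{i+1}$. If position $i+l$ ends a group of ties, then $p_{i+1},\dots,p_{i+l}$ can all be lowered slightly on the logit scale. Optimality in (3) gives $\sum_{j=1}^l(w_{i+j}-p_{i+j})\ge0$. Consequently this sum is at least $-d$ for every $l\le n-i$.

Fix $m$ and let $e_i=|w_i-w_{0i}|+|p_i-p_{0i}|$. A jump at $i\le n-m$ implies either $\sum_{j=1}^me_{i+j}>1$ or
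$$
\min_{l\le m}\sum_{j=1}^l(w_{0,i+j}-p_{0,i+j})\ge-d-1.\tag{11}
$$
The first alternative holds for at most $nm\,\mathbb P_ne$ positions.

For the second, condition on $X_1,\dots,X_n$ and fix an ordering. The summands in (11) are independent, centered and bounded by one. Their variances are at least $\pi\epsilon(1-\epsilon)$, because $w_0=1\{T<\infty\}$ when $C\ge\tau_0$. By the invariance principle for triangular arrays, the probability of (11) is at most a nonrandom number $\chi_m$, with $\chi_m\to0$ as $m\to\infty$.

Each observation affects at most $m$ of the events (11). The bounded differences inequality and a union bound over the orderings show that the fraction of positions satisfying (11) is at most $\chi_m+o_P(1)$, uniformly in $\gamma$. Hence
$$
J/n\le\chi_m+m\,\mathbb P_ne+o_P(1).
$$
Letting $m=m(\alpha)\to\infty$ slowly enough as $\alpha\to0$ proves the claim.

*Step 2. Comparison of the extreme fixed points.*

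Let $\psi^-\preceq\psi^+$ be the extreme fixed points, with associated $p^\pm$, $w^\pm$, $F^\pm$ and $R^\pm=R_{n,w^\pm}$. Suppose that $\Lambda^-\ne\Lambda^+$. Let $1+\sigma$ be the maximum of $R^+/R^-$ over the event times before $\tau_0$. Then $\sigma>0$ and $\Lambda^+\le\Lambda^-\le(1+\sigma)\Lambda^+$. By concavity of $1-e^{-x}$, also $F_i^-\le(1+\sigma)F_i^+$.

Define two feasible links by
$$
\tilde p=\min\{p^+,(1+\sigma)p^-\},\qquad\check p=\max\{p^+/(1+\sigma),\,p^-\}.
$$
They differ from $p^+$ and $p^-$, respectively, only where $p_i^+>(1+\sigma)p_i^-$. At such a subject, $p_i^+/\tilde p_i=\check p_i/p_i^-$ and
$$
\frac{1-p_i^+F_i^+}{1-\tilde p_iF_i^+}=\frac{1-\check p_i(1+\sigma)F_i^+}{1-p_i^-(1+\sigma)F_i^+}\le\frac{1-\check p_iF_i^-}{1-p_i^-F_i^-}.
$$
The inequality holds because $\check p_i\ge p_i^-$ makes the ratio decreasing in $F$. Multiplying over subjects gives
$$
\frac{L_n(p^+,\Lambda^+)}{L_n(\tilde p,\Lambda^+)}\le\frac{L_n(\check p,\Lambda^-)}{L_n(p^-,\Lambda^-)}\le1.
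$$
So $\tilde p$ also maximizes the likelihood given $\Lambda^+$, and it agrees with $p^+$ at the informative subjects. The other subjects belong to no risk set at an event time. Thus $(\tilde p,\Lambda^+)$ is again a fixed point, and we may replace $p^+$ by $\tilde p$ without changing $\sigma$. We then have $p^-\le p^+\le(1+\sigma)p^-$.

Now define the normalized differences
$$
A_i=\frac{\operatorname{logit}p_i^+-\operatorname{logit}p_i^-}{\sigma},\qquad g=\frac{R^+-R^-}{\sigma R^-},\qquad G(t)=\frac{\Lambda^-(t)-\Lambda^+(t)}{\sigma}=\int_{[0,t]}\frac g{R^+}\,dN_n.
$$
We have $0\le A_i\le K$ and $0\le G\le M$. By the mean value theorem,
$$
w_i^+-w_i^-=\sigma\,\tilde w_i(1-\tilde w_i)\{A_i+r_iG(y_i)\},\qquad p_i^+-p_i^-=\sigma\,\bar p_i(1-\bar p_i)A_i,\tag{12}
$$
for some $\tilde w_i\in[w_i^-,w_i^+]$ and $\bar p_i\in[p_i^-,p_i^+]$. In particular, $(R^+-R^-)/\sigma$ is bounded and non-increasing. So $g$ is nonnegative, and its values and total variation are bounded by a constant.

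*Step 3. Two fixed points force the missing information to be at least the complete information.*

Put
$$
U=\sigma^{-1}\mathbb P_n\big[(w^+-w^-)\{A+rG(Y)\}\big]=\mathbb P_n\big[\tilde w(1-\tilde w)\{A+rG(Y)\}^2\big].
$$
The definition of $\sigma$ gives $\sigma\le K\mathbb P_n(w^+-w^-)$. By (12) and the Cauchy–Schwarz inequality, the right side is at most $K\sigma U^{1/2}$. Hence $U\ge c$ for a constant $c>0$.

The feasible links form a convex set on the logit scale as well. The first-order conditions of the two M-steps therefore give
$$
\mathbb P_n[(w^+-p^+)A]\ge0\ge\mathbb P_n[(w^--p^-)A].
$$
By Fubini's theorem,
$$
\mathbb P_n[(w^+-w^-)rG(Y)]=\int(R^+-R^-)\,dG=\sigma\int g^2\frac{R^-}{R^+}\,dN_n.
$$
Together with (12), these relations yield
$$
U\ge V:=\mathbb P_n[\bar p(1-\bar p)A^2]+\int g^2\frac{R^-}{R^+}\,dN_n.\tag{13}
$$

*Step 4. This contradicts Lemma A.2.*

Let $G_0(t)=\int_0^tg\,d\Lambda_0$ and
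$$
f_{A,G_0}=w_0(1-w_0)\{A+r_0G_0(Y)\}^2,\qquad\bar f_{A,G_0}(x)=\mathbb E[f_{A,G_0}\mid X=x].
$$
By (7) and (10), $\|G-G_0\|_\infty$ is negligible. So is $U-n^{-1}\sum_if_{A_i,G_0}(O_i)$, where $O_i$ is the $i$-th observation.

As $A$ and $g$ vary with $0\le A,g\le K$, the functions $f_{A,G_0}$ form a totally bounded set in the supremum norm. This follows from the Arzelà–Ascoli theorem, since $\Lambda_0$ is continuous. Split the ordered sample into consecutive groups $W$ of $m$ subjects, and let
$$
\Xi_W=\sup_f\Big|\frac1m\sum_{i\in W}\{f(O_i)-\bar f(X_i)\}\Big|,
$$
the supremum being over this set.

Given the $X_i$ and an ordering, the $\Xi_W$ are independent and bounded. A finite net and Chebyshev's inequality bound their means by a nonrandom $\chi'_m$, with $\chi_m'\to0$. By Hoeffding's inequality and a union bound over the orderings, their average is at most $\chi'_m+o_P(1)$, uniformly in $\gamma$.

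The sequence $A_i$ is constant on every group that contains no jump of $p^+$ or $p^-$. Writing $J^\pm$ for the numbers of these jumps, we obtain
$$
\Big|\frac1n\sum_i\{f_{A_i,G_0}(O_i)-\bar f_{A_i,G_0}(X_i)\}\Big|\le\chi'_m+Km\,\frac{J^++J^-+1}{n}+o_P(1).
$$
By Step 1, this is negligible if $m=m(\alpha)\to\infty$ slowly enough. Lemma A.2 now gives, up to a negligible term,
$$
U\le(1-\pi)\Big(\mathbb P_n[p_0(1-p_0)A^2]+\int g^2\,d\bar N_n\Big),\qquad\bar N_n(t)=\frac1n\sum_i\mathbb P(\Delta=1,\,Y\le t,\,Y<\tau_0\mid X=X_i).
$$
By the law of large numbers, monotonicity and the continuity of $N$, we have $\|\bar N_n-N\|_\infty\to0$. With integration by parts, (7) and (10), the expression in parentheses differs from $V$ by a negligible term.

By (13), $\pi U$ is therefore bounded above by a negligible quantity. But $U\ge c$. Choose $\alpha=D_0$ so small that the corresponding $\omega(D_0)$ is below $\pi c$. Then, with probability tending to one, $\Lambda^-=\Lambda^+$ for all $(\gamma,\beta)$ with $D(\gamma,\beta)\le D_0$.

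On this event all fixed points share one $\Lambda$. Their links maximize (1) given this $\Lambda$, so they agree at the informative subjects. The remaining assertions follow from Proposition 3.1. ∎

For the last two proofs, let $\mathrm{pl}_n(\gamma,\beta)=\max_\psi n^{-1}\log L_n$. Let $\mathcal K(\gamma,\beta,\varphi,\Lambda)$ be the Kullback–Leibler divergence $\mathbb P_0\log(d\mathbb P_0/d\mathbb P')$, where $\mathbb P'$ has the indicated parameters and the true law of $(X,Z,C)$. Let $\mathcal K^*(\gamma,\beta)$ be its infimum over $\varphi\in\mathcal M_\epsilon$ and over $d\Lambda=dN/R$ with $R\in\mathcal R$.

**Lemma A.3.** *There are random variables $c_n$ such that $\sup_{\Gamma\times\mathcal B}|\mathrm{pl}_n-c_n+\mathcal K^*|=o_P(1)$.*

*Proof.* By Proposition 3.1, the maximum may be restricted to $d\Lambda=dN_n/R$ with $R\in\mathcal R$. Then $\log\Lambda\{y\}=\log N_n\{y\}-\log R(y)$, and the first term does not involve the parameters. In the other terms of (1), by (7), $\Lambda$ can be replaced by $\int dN/R$ with a uniformly vanishing error. What remains is an empirical mean over an admissible class. Its expectation is a constant minus $\mathcal K$, and Lemma A.1 applies. ∎

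**Proof of Corollary 4.5.** We first show that $D\le K\sqrt{\mathcal K^*}$. If $C\ge\tau_0$, the observation reveals $T$. Pinsker's inequality, applied given $(X,Z)$ to the events $\{T=\infty\}$ and $\{T=\tau_0\}$, yields
$$
\|p-p_0\|+\|pe^{-r\Lambda(\tau_0)}-p_0e^{-r_0\Lambda_0(\tau_0)}\|\le K\sqrt{\mathcal K}.
$$
For $d\Lambda=dN/R$ with $R\in\mathcal R$, the value $\Lambda(\tau_0)$ is bounded away from zero and infinity. Taking logarithms twice gives
$$
\big\|(\beta-\beta_0)^TZ+\log\{\Lambda(\tau_0)/\Lambda_0(\tau_0)\}\big\|\le K\sqrt{\mathcal K}.
$$
Since the covariance matrix of $Z$ is nonsingular, $|\beta-\beta_0|\le K\sqrt{\mathcal K}$. This proves the bound on $D$.

Taking $\varphi=\varphi_0$ and $R=R_0$ and using (6), we see that $\inf_{\Theta_n}\mathcal K^*\to0$. By Lemma A.3, all maximizers of $\mathrm{pl}_n$ over $\Theta_n$ satisfy $\mathcal K^*=o_P(1)$, and hence $D=o_P(1)$. Such maximizers exist, because $\mathrm{pl}_n$ is continuous in $\beta$ and depends on $\gamma$ through finitely many sign patterns.

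By Theorem 4.4, with probability tending to one, the runs at these maximizers attain $\mathrm{pl}_n$ in the limit. At every other point of $\Theta_n$, the limiting likelihood is smaller. Consistency follows from (5). ∎

**Proof of Proposition 5.1.** In this proof, $K$ and $c$ do not depend on $a$. The true sub-density of the event time is $f_0(t\mid x)=\varphi_0(x)xe^{-xt}$ for $t<1/2$.

*An upper bound at $\beta^*$.* Take $\varphi^*(x)=\varphi_0(x)x/(1+x)$, which increases from $1/6$ to $4/9$ on $[1,2]$. Take $\Lambda^*(t)=-\log(1-t)$, which corresponds to $R(t)=(1-t)R_0(t)\in\mathcal R$. The resulting sub-density is $f^*(t\mid x)=\varphi_0(x)x(1-t)^x$, so $f^*/f_0=1+O(t^2)$.

Write the divergence as the integral of $f_0\log(f_0/f^*)-f_0+f^*$, including the atoms. Given $C=a$, the events contribute $O(a^5)$. The two censoring probabilities differ by $O(a^3)$ and contribute $O(a^6)$. Given $C=1$, the likelihood ratio is bounded above and below. Hence $\mathcal K^*(1,\beta^*)\le Ka^5$.

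*A lower bound on $\partial\mathcal U$.* Let $\beta\in\partial\mathcal U$ and $r(x)=x^{\beta_1}(1+x)^{\beta_2}$. For $x\in[1,5/4]$, put $x_j=x+(j-1)/4$, $j=1,\dots,4$. We claim that the vectors $(1)_j$, $(x_j)_j$ and $(r(x_j))_j$ are linearly independent.

Otherwise $r(x_j)=b_0+b_1x_j$ for all $j$. By Rolle's theorem, the function
$$
y\mapsto\frac{\beta_1}y+\frac{\beta_2}{1+y}-\frac{b_1}{b_0+b_1y}
$$
then has three zeros. Its numerator has degree at most two, so it vanishes identically. Comparing poles forces $\beta\in\{0,\beta_0,\beta^*\}$. None of these points lies on $\partial\mathcal U$, which proves the claim.

By compactness, for all such $x$ and $\beta$ there is a unit vector $(e_j)$ with
$$
\sum_je_j=0,\qquad\sum_je_jr(x_j)=0,\qquad\sum_je_jx_j\ge c.
$$
Consider any link and any $d\Lambda=dN/R$, with hazard rate $\lambda$ and sub-density $f$. Then
$$
u(x,t):=\log\frac{f(t\mid x)}{f_0(t\mid x)}=u_0(x)+\log\lambda(t)-r(x)\Lambda(t)+xt
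$$
for some function $u_0$. Therefore, for $t\in[0,a/2]$,
$$
\sum_je_j\{u(x_j,t+a/2)-u(x_j,t)\}=\frac a2\sum_je_jx_j\ge\frac{ca}2.
$$
At least one of these eight values of $|u|$ is at least $ca/16$. The divergence dominates the squared Hellinger distance, and $f_0$ is bounded below. Integrating over $x\in[1,5/4]$ and $t\in[0,a/2]$ gives
$$
\mathcal K\ge(1-a^5)\int_1^2\!\!\int_0^af_0\,(e^{u/2}-1)^2\,dt\,dx\ge c\int_1^2\!\!\int_0^a\min(1,u^2)\,dt\,dx\ge ca^3.
$$

*Conclusion.* Fix $a$ with $Ka^5<ca^3$. By Lemma A.3, with probability tending to one,
$$
\mathrm{pl}_n(1,\beta^*)>m_n:=\max_{\beta\in\partial\mathcal U}\mathrm{pl}_n(1,\beta).
$$
The maximum of $L_n$ subject to $\beta\in\overline{\mathcal U}$ is then attained with $\beta\in\mathcal U$, and it is a local maximum. Moreover, the set of parameters with $\beta\in\mathcal U$ and $n^{-1}\log L_n>m_n$ is nonempty and relatively open.

Start in this set. The function (3) is jointly concave in the link values, $\beta$ and the logarithms of the jumps. In these coordinates, $Q$ is at least its initial value on the whole segment to the next iterate. By the EM inequality, $n^{-1}\log L_n>m_n$ on that segment. So $\beta$ does not cross $\partial\mathcal U$, and the next iterate lies in the same set. Induction completes the proof. ∎

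## References

[1] Amico, M., Van Keilegom, I. and Legrand, C. (2019). The single-index/Cox mixture cure model. *Biometrics* 75, 452–462.

[2] Bach, F. (2018). Efficient algorithms for non-convex isotonic regression through submodular optimization. *Advances in Neural Information Processing Systems* 31.

[3] Balabdaoui, F., Durot, C. and Jankowski, H. (2019). Least squares estimation in the monotone single index model. *Bernoulli* 25, 3276–3310.

[4] Balakrishnan, S., Wainwright, M. J. and Yu, B. (2017). Statistical guarantees for the EM algorithm: from population to sample-based analysis. *Ann. Statist.* 45, 77–120.

[5] Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statist. Decisions*, Suppl. 1, 205–237.

[6] Daskalakis, C., Tzamos, C. and Zampetakis, M. (2017). Ten steps of EM suffice for mixtures of two Gaussians. *Conference on Learning Theory*.

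[7] Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. B* 39, 1–38.

[8] Edelsbrunner, H., O'Rourke, J. and Seidel, R. (1986). Constructing arrangements of lines and hyperplanes with applications. *SIAM J. Comput.* 15, 341–363.

[9] Gu, M. G. and Zhang, C.-H. (1993). Asymptotic properties of self-consistent estimators based on doubly censored data. *Ann. Statist.* 21, 611–624.

[10] Hou, J., Chambers, C. D. and Xu, R. (2016). A nonparametric maximum likelihood approach for partially observed cured data with left truncation and right-censoring. arXiv:1609.00031.

[11] Ishikawa, H. (2003). Exact optimization for Markov random fields with convex priors. *IEEE Trans. Pattern Anal. Mach. Intell.* 25, 1333–1336.

[12] Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J. and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *Advances in Neural Information Processing Systems* 29.

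[13] Kwon, J., Qian, W., Caramanis, C., Chen, Y. and Davis, D. (2019). Global convergence of the EM algorithm for mixtures of two component linear regression. *Conference on Learning Theory*.

[14] Lu, W. (2008). Maximum likelihood estimation in the proportional hazards cure model. *Ann. Inst. Statist. Math.* 60, 545–574.

[15] Luo, Z.-Q. and Tseng, P. (1993). Error bounds and convergence analysis of feasible descent methods: a general approach. *Ann. Oper. Res.* 46, 157–178.

[16] Musta, E., Patilea, V. and Van Keilegom, I. (2022). A presmoothing approach for estimation in the semiparametric Cox mixture cure model. *Bernoulli* 28, 2689–2715.

[17] Musta, E. and Yuen, T. P. (2024). Single-index mixture cure model under monotonicity constraints. *Electron. J. Stat.* 18, 3376–3436. arXiv:2211.09464.

[18] Peng, Y. and Dear, K. B. G. (2000). A nonparametric mixture model for cure rate estimation. *Biometrics* 56, 237–243.

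[19] Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley.

[20] Schrijver, A. (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory Ser. B* 80, 346–355.

[21] Sy, J. P. and Taylor, J. M. G. (2000). Estimation in a Cox proportional hazards cure model. *Biometrics* 56, 227–236.

[22] Topkis, D. M. (1998). *Supermodularity and Complementarity*. Princeton University Press.

[23] van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

[24] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[25] Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. *Ann. Statist.* 11, 95–103.

[26] Xu, J., Hsu, D. and Maleki, A. (2016). Global analysis of expectation maximization for mixtures of two Gaussians. *Advances in Neural Information Processing Systems* 29.

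[27] *Global convergence of EM for univariate Gaussian mixtures with free weights* (2026). arXiv:2612.34252.
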